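\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}

\def\E{{\mathbf E}}
\def\P{{\mathbf P}}
\def\Var{{\rm Var}}
\def\cC{{\mathcal C}}
\def\one{{\mathbf 1}}
\def\eps{\varepsilon}
\def\pf{\noindent{\bf Proof.}\ }
\def\epf{\hfill$\Box$\medskip}

\begin{document}

\title{\bf On the anti-concentration functions of log-concave and related families of distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ range over all random variables with a log-concave density. Motivated by a paper of Hu, Song and Tan (arXiv:2401.09998), we study the function
$y\mapsto\inf_X\P(|X-\E[X]|\ge y\sqrt{\Var(X)})$.
We find it in closed form for $0<y\le1$ and as a minimum along an explicit curve for $1<y<\sqrt3$; it vanishes for $y\ge\sqrt3$. Its value at $y=1$ is $e^{-2}$, attained only by affine images of the exponential distribution. We also treat $\kappa$-concave distributions for certain values of $y$. For $\kappa=-1/r$ with $r>2$, the Pareto distribution is extremal when $\sqrt{1-2/r}\le y\le1$. For marginals of convex bodies in $\mathbb R^n$, $n\ge2$, the value at $y=\sqrt{1+2/n}$ is $(\frac{n-1}{n+1})^n$, attained by cones.
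\end{abstract}

\noindent{\it MSC:} 60E15, 52A40.

\noindent{\it Keywords:} Anti-concentration, log-concave distribution, Pareto distribution, convex body.

\section{Introduction}

Let $X$ be a random variable with finite positive variance, and put
$$
T_y(X):=\P\left(|X-\E[X]|\ge y\sqrt{\Var(X)}\right),\quad y>0.
$$
The anti-concentration function of a family of such variables is $y\mapsto\inf_XT_y(X)$.

For weighted sums of independent Rademacher variables, Hitczenko and Kwapie\'n \cite{HK} conjectured that its value at $y=1$ is $7/32$. Hollom and Portier \cite{HP} proved this and determined the whole function. Hu, Song and Tan \cite{HST} then computed the function for the uniform, exponential and Gaussian families, and for Student's $t$-distributions when $y<\sqrt6/2$. See \cite{HHHL} for larger $y$ and for the Laplace family. It is also shown in \cite{HST} that the function vanishes identically for nine other families, among them the Gamma, Weibull, Beta and Pareto families.

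The uniform, exponential, Gaussian and Laplace families each consist of one law up to location and scale, and all four are log-concave. Over the whole log-concave family, the \emph{supremum} of $T_y$ was found by Grechuk and Zabarankin \cite{GZ}, after work of Barthe and Koldobsky \cite{BK} on the symmetric case. Less is known about the infimum. Fradelizi's sharp bound \cite{F} for the density at the mean corresponds to the limit $y\to0$. Melbourne, Roysdon, Tang and Tkocz \cite{MRTT} proved sharp moment inequalities in which the extremal law changes with the exponent. Pinelis \cite{P} found the exact lower bound for a one-sided tail, but that bound is zero for $y\ge1$. His Theorem 1.1, which rests on the method of Fradelizi and Gu\'edon \cite{FG}, reduces the infimum of $T_y$ to a three-parameter family of densities. We know of no earlier evaluation of this infimum at any $y\in(0,\sqrt3)$.

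Motivated by \cite{HST}, we ask how far its families can be enlarged, and what the enlargement costs. Throughout, let
$$
-\tfrac12<\kappa\le\tfrac12,\qquad \gamma:=\frac{\kappa}{1-\kappa}\in\left(-\tfrac13,1\right].
$$
Let $\cC_\kappa$ be the family of random variables with a density $f$ that is positive on an open interval $S$, vanishes elsewhere, and is such that $V:=(f^\gamma-1)/\gamma$ is concave on $S$. For $\gamma=0$ we read $V=\ln f$. These are the non-degenerate $\kappa$-concave distributions of Borell \cite{Bor}. Thus $\cC_0$ is the log-concave family, and $\cC_{-1/r}$ contains the Pareto and Student distributions with parameter $r>2$. We study
$$
A_\kappa(y):=\inf_{X\in\cC_\kappa}T_y(X),\quad y>0.
$$

In Section 2, we will show that $A_\kappa(y)>0$ exactly when $y<\sqrt3$, and we will describe the form of the minimizers. In Section 3, we first prove that
$$
A_0(y)=\begin{cases}
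e^{-\sqrt2\,y},&0<y\le1/\sqrt2,\\
e^{-1}(\cosh s-s\sinh s),\quad s=\sqrt{2y^2-1},&1/\sqrt2\le y\le1.
\end{cases}
$$
In particular, the value $e^{-2}$ obtained in \cite{HST} for exponential distributions at $y=1$ is a lower bound for every log-concave distribution. At no other $y$ is the exponential law extremal. For $1<y<\sqrt3$ we do not obtain a closed form. There we express $A_0(y)$ as a minimum along an explicit curve, and we show that $A_0(y)\sim1-y/\sqrt3$ as $y\uparrow\sqrt3$.

We then prove that the Pareto law, one of the negative examples of \cite{HST}, is the worst member of $\cC_{-1/r}$ for every $r>2$ and $\sqrt{1-2/r}\le y\le1$. Finally, for marginals of convex bodies in $\mathbb R^n$, $n\ge2$, we prove that double cones are extremal for $y$ up to an explicit threshold, and that cones are extremal at $y=\sqrt{1+2/n}$.

\section{The extremal distributions}

In this section, we will find the form of the minimizers of $T_y$ in $\cC_\kappa$. Both $T_y$ and $\cC_\kappa$ are invariant under non-constant affine maps, and ``affine image'' always refers to such a map. We call $X$ \emph{standardized} if $\E[X]=0$ and $\Var(X)=1$.

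Put $\psi(t):=(1-\kappa t)_+^{1/\kappa}$ for $t\ge0$, with $\psi(t)=e^{-t}$ if $\kappa=0$. Let $Y\ge0$ be the generalized Pareto variable with $\P(Y>t)=\psi(t)$. Then
\begin{equation}\label{Ymom}
\E[Y]=\frac1{1+\kappa},\qquad \Var(Y)=\frac{(\E[Y])^2}{1+2\kappa}.
\end{equation}
For $0\le s<1$, write $a=1+s$ and $b=1-s$, and define the two-sided variable $Y_s$ by
$$
\P(Y_s>t)=\frac a2\,\psi(t/a),\qquad \P(Y_s<-t)=\frac b2\,\psi(t/b),\qquad t\ge0.
$$
When $\kappa=0$, the laws of $Y$, $Y_0$ and $Y_s$ are exponential, Laplace and asymmetric Laplace, respectively.

\subsection{Quantile functions}

For $X\in\cC_\kappa$, let $Q:(0,1)\to S$ be its quantile function, and write $Q(0):=Q(0+)$. Put
$$
J:=(f\circ Q)^{1+\gamma},\qquad q:=Q'=J^{\kappa-1}.
$$
The one-sided derivatives satisfy $J'=(1+\gamma)V'\circ Q$. Hence the laws in $\cC_\kappa$ correspond, up to translation, to the positive concave functions $J$ on $(0,1)$, and affine pieces of $J$ correspond to affine pieces of $V$. For $\kappa=0$ this description is due to Bobkov \cite{Bob}. The variable $Y$ has $J(u)=1-u$. For $Y_s$, the function $J$ is a multiple of $\min\{u/b,(1-u)/a\}$.

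Concavity gives $2\min\{u,1-u\}\le J(u)/J(1/2)\le2$. Therefore
\begin{equation}\label{dom}
|Q(u)-Q(1/2)|\le J(1/2)^{\kappa-1}\int_{\min\{u,1-u\}}^{1/2}(2v)^{\kappa-1}dv,
\end{equation}
and the right side is in $L^2(0,1)$ because $\kappa>-1/2$. The following facts are standard; for $\kappa=1/n$, part (iii) is the inradius bound of \cite{KLS}. We include the short proofs.

\begin{lem}\label{basic}
{\rm (i)} The infimum $A_\kappa(y)$ is attained.

{\rm (ii)} $A_\kappa(y)>0$ if and only if $y<\sqrt3$.

{\rm (iii)} If $X\in\cC_\kappa$ is standardized, then $Q(0)\le-\sqrt{1+2\kappa}$, with equality only for the standardization of $Y$.
\end{lem}

\pf (i) Normalize a minimizing sequence by $J(1/2)=1$ and $Q(1/2)=0$. Along a subsequence, the functions $J$ converge pointwise to a positive concave function. By (\ref{dom}), the quantile functions converge pointwise and in $L^2$. Their limit is strictly increasing, so $T_y$ converges as well.

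(ii) The uniform law gives $A_\kappa(y)=0$ for $y\ge\sqrt3$. Conversely, suppose that $A_\kappa(y)=0$. By (i), some standardized $X\in\cC_\kappa$ has $|X|\le y$. Either $X$ is uniform on $[-y,y]$, or $\{f>1/(2y)\}$ is an interval with endpoints $x_1<x_2$. In the first case $y=\sqrt3$, and in the second
\begin{equation}\label{cross}
\frac{y^2}3-1=\int_{-y}^y(x-x_1)(x-x_2)\left(\frac1{2y}-f(x)\right)dx\ge0.
\end{equation}

(iii) Assume that $Q(0)$ is finite. Put $R=Q-Q(0)$, and let $R_*$ be the quantile function of the multiple of $Y$ with mean $|Q(0)|$. Since $J(u)/(1-u)$ is non-decreasing, $R'/R_*'$ is non-increasing, and hence so is $R/R_*$. Thus $R-R_*$ is first non-negative and then non-positive, and it has integral zero. As $R+R_*$ is strictly increasing, $\int(R^2-R_*^2)\le0$, with equality only if $R=R_*$. By (\ref{Ymom}), this says that $1\le Q(0)^2/(1+2\kappa)$. \epf

\subsection{The form of a minimizer}

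For a standardized $X\in\cC_\kappa$ with $\pm y\in S$, put $f_\pm:=f(\pm y)$ and
\begin{equation}\label{L}
L(x):=\frac y2(f_++f_-)(x^2-1)+(f_+-f_-)x+T_y(X)-\one_{\{|x|\ge y\}}.
\end{equation}
For $\kappa=0$, this function and the relations (\ref{orth}) below appear in \cite[Theorem 4.4]{GZ}, where $T_y$ is maximized. Step 5 below adapts the idea of counting degrees of freedom from \cite{FG}.

\begin{thm}\label{form}
Let $0<y<\sqrt3$, and let $X\in\cC_\kappa$ be standardized with $T_y(X)=A_\kappa(y)$.

{\rm (i)} Suppose that $\P(X\le-y)$ and $\P(X\ge y)$ are both positive. Then $X$ is an affine image of $Y_s$ for some $0\le s<1$. Its mode $x_0$ satisfies $|x_0|<y$ and $L(x_0)\ge0$.

{\rm (ii)} Suppose that $\P(X\le-y)=0$. Then $y\ge\sqrt{1+2\kappa}$. If $y\le1$, then $X$ is the standardization of $Y$. If $y>1$, then $J$ has at most two affine pieces and is a multiple of $1-u$ for $u\ge\P(X<y)$. If $y>1$ and $\kappa=0$, then also $Q(0)=-y$.
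\end{thm}

\pf Put $u_1=\P(X\le-y)$ and $u_2=\P(X<y)$. By Lemma \ref{basic}(ii), in both cases $0\le u_1<u_2<1$ and $Q(u_2)=y$. Also $Q(u_1)\ge-y$, with equality if $u_1>0$.

The function $H(u):=\int_u^1Q$ is strictly concave and vanishes at $0$ and $1$. For any $\tilde X\in\cC_\kappa$, with quantile function $\tilde Q$ and $\tilde q=\tilde Q'$, Fubini's theorem gives
\begin{equation}\label{fub}
\tilde Q(v)-\E[\tilde X]=\int_0^1(u-\one_{\{u>v\}})\tilde q(u)\,du,\qquad
\int_0^1Q\tilde Q=\int_0^1H\tilde q.
\end{equation}
The first identity includes $v=0$ when $\tilde Q(0)$ is finite.

\medskip
\noindent{\it Step 1: variations of $J$.} Let $K$ be concave with $0\le K\le2J$. For $0\le t\le1/2$, let $X_t$ correspond to $J+t(K-J)$. Let $Q_t$ be its quantile function, with $Q_t(1/2)=Q(1/2)$, and let $\mu_t$ and $\sigma_t^2$ be its mean and variance. Put
$$
e_1(t)=Q_t(u_1)-\mu_t+y\sigma_t,\qquad e_2(t)=\mu_t+y\sigma_t-Q_t(u_2).
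$$
The quotient $(Q_t'-q)/t$ is bounded in absolute value by a constant times $q$, and it tends to $\dot q:=-(1-\kappa)(K-J)q/J$. By (\ref{fub}) and dominated convergence,
$$
e_1'(0)=\int_0^1(yH+u-\one_{\{u>u_1\}})\dot q\,du,\qquad
e_2'(0)=\int_0^1(yH-u+\one_{\{u>u_2\}})\dot q\,du.
$$
Note that $T_y(X_t)<T_y(X)$ if $e_1(t)$ and $e_2(t)$ are both positive. We can therefore choose $\lambda_1,\lambda_2\ge0$ with sum $1$ such that $\lambda_1e_1'(0)+\lambda_2e_2'(0)\le0$ for every $K$, as follows.
\begin{itemize}
\item If $u_1>0$, the derivative of $T_y(X_t)$ at $0$ is $-f_-e_1'(0)-f_+e_2'(0)$. We take $\lambda_1/\lambda_2=f_-/f_+$.
\item If $u_1=0$ and $Q(0)>-y$, then $e_1(0)>0$, so $e_2'(0)\le0$. We take $\lambda_1=0$.
\item If $u_1=0$ and $Q(0)=-y$, the pairs $(e_1'(0),e_2'(0))$ form a convex set that misses the open positive quadrant. A separating line gives $\lambda_1,\lambda_2$.
\end{itemize}
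Thus, for every $K$,
\begin{equation}\label{var}
\int_0^1G\,(K-J)\,\frac qJ\,du\ge0,
\end{equation}
where
$$
G=\Gamma-\lambda_1\one_{\{u>u_1\}}+\lambda_2\one_{\{u>u_2\}},\qquad
\Gamma(u)=yH(u)+(\lambda_1-\lambda_2)u.
$$
Here $\Gamma$ is strictly concave, $\Gamma(0)=0$, and $G=\Gamma-\Gamma(1)$ on $(u_2,1)$.

The function $G$ has finitely many zeros. In each of $(0,u_1)$, $(u_1,u_2)$ and $(u_2,1)$, the set where $G>0$ is an interval or is empty. Set $J(0)=J(1)=0$, which keeps $J$ concave. For each non-empty interval of positivity, take the line through the points of the graph of $J$ above its two endpoints. This line is non-negative on $[0,1]$. It is at most $J$ on that interval and at least $J$ off it.

Let $K$ be the minimum of $2J$ and these lines. Then $G(K-J)\le0$ almost everywhere, so (\ref{var}) forces $K=J$. We have proved that
\begin{equation}\label{chords}
J\text{ is the minimum of these lines, of which there are at most three.}
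\end{equation}

\noindent{\it Step 2: proof of} (ii). Here $u_1=0$, and $y\ge\sqrt{1+2\kappa}$ by Lemma \ref{basic}(iii).

Let $y\le1$ and put $G_2=yH-u+\one_{\{u>u_2\}}$. Since $(yH-u)'=-yQ-1<y^2-1\le0$, we have $G_2<0$ on $(0,u_2)$ and $G_2>0$ on $(u_2,1)$. Let $\tilde X$ be the multiple of $Y$ that corresponds to $K(u)=J(u_2)(1-u)/(1-u_2)$. Then $\tilde q\le q$ on $(0,u_2)$ and $\tilde q\ge q$ on $(u_2,1)$. If $K\ne J$, then (\ref{fub}) and the Cauchy--Schwarz inequality give
$$
\E[\tilde X]+y\sqrt{\Var(\tilde X)}-\tilde Q(u_2)\ge\int_0^1G_2\tilde q>\int_0^1G_2q=0.
$$
The lower tail contributes nothing to $T_y(\tilde X)$, because $y\ge\sqrt{1+2\kappa}$. So $T_y(\tilde X)<1-u_2=T_y(X)$, a contradiction. Hence $K=J$.

Let $y>1$. On $(u_2,1)$ we have $\Gamma'\le1-y^2<0$, and hence $G>0$. So the assertion about $J$ follows from (\ref{chords}). Suppose now that $\kappa=0$ and $Q(0)>-y$. Then $\lambda_1=0$, and $\Gamma'(0+)=y|Q(0)|-1>0$ by Lemma \ref{basic}(iii). Thus $G>0$ near $0$, and (\ref{chords}) gives $J(u)\le Cu$ for a constant $C$. Since $q=1/J$, we get $Q(0)=-\infty$, a contradiction. This proves (ii).

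\medskip
\noindent{\it Step 3: the ends of $J$ in case} (i). From now on $u_1>0$. Suppose that $\Gamma$ is decreasing. Then $G$ is positive exactly on $(u_2,1)$, so $J$ is a multiple of $1-u$ by (\ref{chords}). But then $f_->f_+$ and $\Gamma(1)=\lambda_1-\lambda_2>0=\Gamma(0)$, a contradiction. By symmetry, $\Gamma$ is not increasing either.

So $\Gamma$ has an interior maximum, and $G>0$ near $0$ and near $1$. By (\ref{chords}), $J(0+)=J(1-)=0$, and $J$ has $k\in\{2,3\}$ affine pieces. Consequently, on all of $\mathbb R$,
$$
f=\phi(V),\qquad V=\min_{1\le i\le k}\ell_i,\qquad \phi(v):=(1+\gamma v)_+^{1/\gamma},
$$
with $\phi(v)=e^v$ if $\gamma=0$. The $\ell_i$ are affine, $\ell_1$ is increasing and $\ell_k$ is decreasing. Let $S_1,\dots,S_k$ be the consecutive open intervals into which the corners of $V$ divide $S$.

\medskip
\noindent{\it Step 4: variations of $f$.} Let $g_\eps$ be a positive multiple of the density of some $X_\eps\in\cC_\kappa$. Suppose that, as $\eps\to0$, we have $g_\eps\to f$ in $L^1((1+x^2)dx)$ and uniformly near $\pm y$. Put $\Delta_j=\int x^j(g_\eps-f)$ and $\Delta=|\Delta_0|+|\Delta_1|+|\Delta_2|$. The mean of $X_\eps$ is $\Delta_1+o(\Delta)$, and its standard deviation is $1+(\Delta_2-\Delta_0)/2+o(\Delta)$. Moving the two cut points accordingly and dividing by the mass $1+\Delta_0$, we obtain
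\begin{equation}\label{expand}
T_y(X_\eps)=T_y(X)-\int L\,(g_\eps-f)\,dx+o(\Delta).
\end{equation}
Apply this with $\ell_i$ replaced by $\ell_i+\eps h$, where $h$ is affine and $\eps$ has either sign. By minimality,
\begin{equation}\label{orth}
\int_{S_i}L\,\phi'(V)\,h\,dx=0\qquad\text{for every affine }h\text{ and every }i.
\end{equation}
Since $L$ has finitely many zeros, it must change sign at least twice in each $S_i$.

\medskip
\noindent{\it Step 5: three pieces are impossible.} On each of $(-\infty,-y]$, $(-y,y)$ and $[y,\infty)$, the function $L$ is a strictly convex quadratic. Hence $\{L<0\}$ consists of at most three bounded intervals, and $L$ changes sign at most six times. Suppose that $k=3$. Then $L$ has the sign pattern $+,-,+$ on each $S_i$. If $S$ is bounded, strict convexity also gives $L>0$ at both endpoints of $S$.

The continuous piecewise affine functions with corners only at the two corners of $V$ form a four-dimensional space. Choose $W\ne0$ in this space with
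\begin{equation}\label{W}
\int_Sx^j\phi'(V)W\,dx=0,\qquad j=0,1,2.
\end{equation}
For small $\eps$, the function $V+\eps W$ is concave. Put $g_\eps=\phi(V+\eps W)$. For $h\in\{1,x,x^2,L\}$, the first order term of $\int h(g_\eps-f)$ vanishes by (\ref{W}) and (\ref{orth}). Thus $\int h(g_\eps-f)=\frac12\eps^2B(h)+o(\eps^2)$, where
$$
B(h)=\int_Sh\,\phi''(V)W^2dx\quad(\gamma<1),\qquad
B(h)=\sum_{x\in\partial S}\frac{h(x)W(x)^2}{|V'(x)|}\quad(\gamma=1).
$$
For $\gamma\le0$ this follows by dominated convergence. For $0<\gamma<1$ it follows from Taylor's formula with integral remainder, since $\phi''$ is locally integrable and the outer slopes of $V$ are non-zero. For $\gamma=1$ the remainder consists of two small triangles at the endpoints of $S$. By (\ref{expand}), it is enough to show that $B(L)>0$, since this contradicts minimality.

Let $\gamma<1$. Then $\phi''(V)W^2=(1-\gamma)\phi'(V)\chi$, where $\chi=W^2/(1+\gamma V)$. On $S_i$ the function $\chi$ is convex, and it is strictly convex unless $W$ is a multiple of $1+\gamma V$ there. Subtract from $\chi$ its affine interpolant at the two sign changes of $L$ in $S_i$, and use (\ref{orth}). This gives $\int_{S_i}L\phi'(V)\chi\ge0$, with strict inequality in the strictly convex case. If $B(L)=0$, then by continuity $W=C(1+\gamma V)$ with a single constant $C$. But (\ref{W}) with $j=0$ then gives $C=0$. Hence $B(L)>0$.

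Let $\gamma=1$. If $W$ vanished at both endpoints of $S$, it would change sign at most once in $S$, contrary to (\ref{W}). Hence $B(L)>0$ again.

\medskip
\noindent{\it Step 6: the mode.} We now know that $k=2$ and $J(0+)=J(1-)=0$. So $X$ is an affine image of some $Y_s$, and the corner of $V$ is the mode $x_0$. If $x_0\le-y$, then $f_->f_+$, and (\ref{L}) shows that $L$ is decreasing on $S_1$. This contradicts Step 4. By symmetry, $|x_0|<y$. Finally, (\ref{expand}) with $g_\eps=\min\{f,f(x_0)-\eps\}$ and $\eps\downarrow0$ gives $L(x_0)\ge0$. \epf

\subsection{Two-sided generalized Pareto distribution}

Fix $y>0$. For $0\le s<1$, put
$$
D=1+\kappa+(1-\kappa)s^2,\qquad w=y\sqrt{\frac{2D}{1+2\kappa}},\qquad \eta=\frac wD,
$$
$$
t_\pm=\frac{w\pm2s}{(1+\kappa)(1\pm s)},\qquad M_\pm=\eta(1+\kappa\pm\kappa s)-1.
$$
Then $2s^2<D<2$. By (\ref{Ymom}), $\E[Y_s]=2s/(1+\kappa)$ and $y\sqrt{\Var(Y_s)}=w/(1+\kappa)$. We will also use the identities
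\begin{equation}\label{tpm}
t_+-t_-=\frac{2s(2-w)}{(1+\kappa)ab},\qquad
1-\kappa t_\pm=\frac{1+\kappa-\kappa w\pm(1-\kappa)s}{(1+\kappa)(1\pm s)}.
\end{equation}
Call $s$ \emph{regular} if $w>2s$ and $1-\kappa t_\pm>0$. This is an open condition in $[0,1)$, and the value of $s$ in Theorem \ref{form}(i) satisfies it.

\begin{pro}\label{deriv}
For regular $s$, we have $T_y(Y_s)=\frac12[a\psi(t_+)+b\psi(t_-)]$, and $\frac{d}{ds}T_y(Y_s)$ has the sign of
$$
N(s):=b^2|\psi'(t_+)|M_+-a^2|\psi'(t_-)|M_-.
$$
\end{pro}

\pf The first assertion follows from the definition of $Y_s$. We have $\psi(t)=(1-\kappa t)|\psi'(t)|$ and $dw/ds=(1-\kappa)\eta s$. Since $D-as=b(1+\kappa a)$, it follows that
$$
\frac d{ds}[a\psi(t_+)]=\frac{1-\kappa}{1+\kappa}|\psi'(t_+)|\left(\frac{w+2s}a-1-\eta s\right)
=\frac{1-\kappa}{1+\kappa}\cdot\frac ba\,|\psi'(t_+)|M_+.
$$
Replacing $s$ by $-s$ gives $\frac d{ds}[b\psi(t_-)]=-\frac{1-\kappa}{1+\kappa}\cdot\frac ab|\psi'(t_-)|M_-$. \epf

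\section{Some families with sharp anti-concentration bounds}

In this section, we will apply Theorem \ref{form} for $\kappa=0$, $\kappa<0$ and $\kappa>0$. ``Case (i)'' and ``case (ii)'' refer to that theorem. For $y<\sqrt3$, a minimizer exists and falls under one of them after a possible reflection.

\subsection{Log-concave distributions}

For $c>0$ and $\nu>-1$, put
$$
g_{c,\nu}(x)=\begin{cases}e^{\nu(x-c)},&0<x\le c,\\ e^{c-x},&x>c,\end{cases}
\qquad m_j=\int_0^\infty x^jg_{c,\nu}(x)\,dx,\quad j=0,1,2.
$$
The $m_j$ are elementary functions of $(c,\nu)$. Let $\Sigma_y$ be the set of pairs $(c,\nu)$ that satisfy
$$
m_0m_2=(1+y^{-2})\,m_1^2.
$$

\begin{thm}\label{lc}
With $s_y:=\sqrt{(2y^2-1)_+}$, we have
$$
A_0(y)=\begin{cases}
e^{-\sqrt2\,y},&\text{if }0<y\le1/\sqrt2,\\[1mm]
e^{-1}(\cosh s_y-s_y\sinh s_y),&\text{if }1/\sqrt2\le y\le1,\\[1mm]
\displaystyle\min_{(c,\nu)\in\Sigma_y}m_0^{-1}e^{c-2m_1/m_0},&\text{if }1<y<\sqrt3,\\[1mm]
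0,&\text{if }y\ge\sqrt3.
\end{cases}
$$
Up to affine maps, the only minimizer is $Y_{s_y}$ if $y<1$, and it is the exponential law if $y=1$. If $1<y<\sqrt3$, every minimizer is an affine image of a variable with density $g_{c,\nu}/m_0$, where $(c,\nu)\in\Sigma_y$. In particular, every $X$ with a log-concave density satisfies
\begin{equation}\label{e2}
\P\left(|X-\E[X]|\ge\sqrt{\Var(X)}\right)\ge e^{-2}.
\end{equation}
\end{thm}

\pf The range $y\ge\sqrt3$ is covered by Lemma \ref{basic}. For $\kappa=0$ we have $w=y\sqrt{2(1+s^2)}$ and $\eta=y\sqrt{2/(1+s^2)}$, and $N$ factorizes:
\begin{equation}\label{fact}
N(s)=(\eta-1)\left(b^2e^{-t_+}-a^2e^{-t_-}\right).
\end{equation}

Let $y\le1$, and let $s>0$ be regular. Then $w<2$, so $t_+>t_-$ by (\ref{tpm}). The second factor in (\ref{fact}) is therefore negative, and $N(s)$ has the sign of $1+s^2-2y^2$.

If $y<1$, case (ii) is impossible. For $y\le1/\sqrt2$ there is no positive regular critical point, so the minimizer is $Y_0$ and the minimum is $e^{-\sqrt2y}$. For $1/\sqrt2<y<1$, the function $T_y(Y_s)$ decreases strictly near $s=0$, so the minimizer has $s=s_y$. At this point $w=1+s^2$ and $t_\pm=1\pm s$. Hence
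$$
A_0(y)=\frac{1+s_y}2e^{-1-s_y}+\frac{1-s_y}2e^{-1+s_y}=e^{-1}(\cosh s_y-s_y\sinh s_y).
$$
If $y=1$, then $N(s)<0$ for every regular $s>0$, so case (i) is impossible. The minimizer is then exponential, and $A_0(1)=e^{-2}$.

Let $1<y<\sqrt3$. We again rule out case (i). The value $s=0$ is not optimal, because $e^{-\sqrt2y}>e^{-1-y}=T_y(Y)$. If $0<s<1$ is optimal, then $N(s)=0$. Since $\eta>1$, this gives $e^{-t_+}=\rho a^2$ and $e^{-t_-}=\rho b^2$ for some $\rho>0$. In particular $t_+<t_-$, so $w>2$. Put $\sigma^2=\Var(Y_s)=a^2+b^2$. For the standardization of $Y_s$ we have
$$
x_0=-\frac{a-b}\sigma,\qquad f_+=\frac{\sigma\rho a^2}2,\qquad f_-=\frac{\sigma\rho b^2}2,\qquad T_y=\frac\rho2(a^3+b^3).
$$
Since $y\sigma=w$ and $a+b=2$, formula (\ref{L}) gives
$$
L(x_0)=\frac\rho2\left[-wab-(a^2-b^2)(a-b)+a^3+b^3\right]=\frac\rho2\,ab\,(2-w)<0.
$$
This contradicts Theorem \ref{form}(i).

So case (ii) holds. Then $S=(-y,\infty)$, and $\ln f$ has at most two affine pieces and is affine on $[y,\infty)$. It cannot have just one piece, since the standardized exponential law has $Q(0)=-1$. Hence a positive multiple $Z$ of $X+y$ has a density $g_{c,\nu}/m_0$ with $c\le2\E[Z]$. Moreover $\E[Z]=y\sqrt{\Var(Z)}$, which means that $(c,\nu)\in\Sigma_y$.

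For any pair in $\Sigma_y$, the corresponding variable $Z$ is log-concave. As $g_{c,\nu}(x)\le e^{c-x}$, we get
$$
A_0(y)\le T_y(Z)=\P(Z\ge2\E[Z])\le m_0^{-1}e^{c-2m_1/m_0}.
$$
For the minimizer both inequalities are equalities. \epf

By Theorem \ref{lc}, the uniform law is not a minimizer for any $y<\sqrt3$. Nevertheless its value $1-y/\sqrt3$, given in \cite[Proposition 2.1]{HST}, is asymptotically optimal.

\begin{pro}
As $y\uparrow\sqrt3$, we have $A_0(y)=(1+o(1))(1-y/\sqrt3)$.
\end{pro}

\pf Put $p=A_0(y)\le1-y/\sqrt3$. Let $X\ge-y$ be a standardized minimizer, and let $U=X/y$. By the preceding proof, given $U\ge1$, the variable $U-1$ is exponential, say with mean $\theta$. By log-concavity, the density of $U$ is everywhere at most $(p/\theta)e^{(1-x)/\theta}$. Integrating over $(-1,\infty)$ gives $1\le pe^{2/\theta}$, so $\theta\to0$.

Given $U<1$, the variable $U$ is log-concave on $[-1,1]$, with mean $-p(1+\theta)/(1-p)$. Take the density proportional to $e^{zx}$ on $[-1,1]$ that has the same mean. The conditional density of $U$ exceeds it on an interval, if at all. Arguing as in (\ref{cross}), we see that the conditional variance is at most
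$$
\frac1{z^2}-\frac1{\sinh^2z}=\sum_{j\ge1}\frac{2(j^2\pi^2-z^2)}{(j^2\pi^2+z^2)^2}\le\frac13.
$$
Therefore
$$
y^{-2}=\E[U^2]\le\frac{1-p}3+O(p^2)+p(1+2\theta+2\theta^2)=\frac13+\left(\frac23+o(1)\right)p.
$$
Since $y^{-2}-\frac13\sim\frac23(1-y/\sqrt3)$, the result follows. \epf

\begin{rem}\rm
(a) The Gamma, Weibull and Beta families have zero anti-concentration function \cite{HST}. When their shape parameters are restricted to $[1,\infty)$, they are log-concave and contain the exponential law, or approach it in the Beta case. By (\ref{e2}), the value at $y=1$ is then exactly $e^{-2}$.

(b) Log-concavity is preserved by convolution. So $e^{-2}$ is also the exact analogue of the constant $7/32$ for sums of independent exponential variables with arbitrary real weights, not all zero.

(c) For $0.7267\ldots\le y<1$, the smaller tail $\frac12(1-s_y)e^{s_y-1}$ of our minimizer equals the one-sided minimum found by Pinelis \cite[Theorem 2.5]{P}.
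\end{rem}

\subsection{Heavy-tailed distributions}

Let $\kappa=-1/r$ with $r>2$. Then $\cC_\kappa$ consists of the laws for which $f^{-1/(r+1)}$ is convex on $S$, and $1+Y/r$ is a Pareto variable with parameter $r$.

\begin{thm}\label{pareto}
For $r>2$ and $\sqrt{1-2/r}\le y\le1$, we have
$$
A_{-1/r}(y)=\left(\frac{r-1}{r+y\sqrt{r/(r-2)}}\right)^r.
$$
The minimizers are exactly the affine images of the Pareto law with parameter $r$.
\end{thm}

\pf By (\ref{Ymom}), the right side is $T_y(Y)$. So it is enough to rule out case (i). Since $w\ge\sqrt{2D}>2s$, every $s\in[0,1)$ is regular. We will show that $N(s)<0$ for $0<s<1$.

We have $\eta\ge\sqrt{2/D}$ and
$$
2(1+\kappa b)^2-D=b\left[4\kappa+2\kappa^2b+(1-\kappa)a\right].
$$
The bracket is affine in $s$. It equals $(1+\kappa)(1+2\kappa)$ at $s=0$ and $2+2\kappa$ at $s=1$, so it is positive. Hence $M_->0$. Also $M_+<M_-$. If $M_+\le0$, then $N(s)<0$. The same holds if $w\le2$, because then $t_+\ge t_-$ and $|\psi'|$ is decreasing.

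It remains to treat the case where $M_+>0$ and $\delta:=w-2>0$. Put
$$
\alpha=\frac{r+1}{r+1+\delta},\qquad \beta=\frac1{r-1-r/\eta}.
$$
Then $0<\beta s<1$ and $M_-/M_+=(1+\beta s)/(1-\beta s)$. We use $|\psi'(t)|=(1+t/r)^{-r-1}$, the second identity in (\ref{tpm}), and the series for $\ln\frac{1+x}{1-x}$. They give
\begin{equation}\label{ser1}
\frac12\ln\frac{a^2|\psi'(t_-)|M_-}{b^2|\psi'(t_+)|M_+}
=\sum_{j\ \rm odd}\frac{s^j}j\left[(r+1)\alpha^j+\beta^j-(r-1)\right].
\end{equation}
Since $y\le1$, we have $\eta w=2y^2r/(r-2)\le2r/(r-2)$. Hence $0<1/\beta\le1-(r-2)\delta/2$. By Bernoulli's inequality,
$$
(r+1)\alpha^j\ge r+1-j\delta,\qquad \beta^j\ge1+\frac{(r-2)j\delta}2.
$$
The first bound is at least $r-1$ if $j\delta\le2$, and the second is at least $r-1$ if $j\delta\ge2$. As $\alpha,\beta>0$, every bracket in (\ref{ser1}) is positive. So $N(s)<0$. \epf

\begin{rem}\rm
The expression in Theorem \ref{pareto} is the one that is shown to tend to zero as $r\downarrow2$ in the proof of \cite[Proposition 3.6]{HST}. At $y=1$, that example therefore cannot be improved within $\cC_{-1/r}$ for any $r>2$. In particular, $A_{-1/r}(1)\sim(r-2)/2$ as $r\downarrow2$.
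\end{rem}

\subsection{Marginals of convex bodies}

Let $\kappa=1/n$ with an integer $n\ge2$. If $\xi$ is uniform on a convex body in $\mathbb R^n$ and $v$ is a unit vector, then $\langle\xi,v\rangle\in\cC_{1/n}$ by Brunn's theorem. A cone with base orthogonal to $v$ gives an affine image of $Y$. The union of such a cone and its mirror image in the base, with apexes over the center of a circular base, gives an affine image of $Y_0$.

Consider the quadratic
$$
P_n(y)=2y^2-5y\sqrt{\frac{2(n+1)}{n+2}}+4.
$$
We have $P_n(1)\le6-5\sqrt{3/2}<0$, so its smaller root $y_n$ lies in $(0,1)$.

\begin{thm}\label{body}
For $n\ge2$, we have
\begin{equation}\label{cone}
A_{1/n}\left(\sqrt{1+2/n}\right)=\left(\frac{n-1}{n+1}\right)^n,
\end{equation}
with the affine images of $Y$ as the only minimizers. Moreover,
\begin{equation}\label{double}
A_{1/n}(y)=\left(1-y\sqrt{\frac2{(n+1)(n+2)}}\right)^n,\qquad 0<y\le y_n,
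\end{equation}
with the affine images of $Y_0$ as the only minimizers. Formula {\rm(\ref{double})} fails for $y_n<y\le1$.
\end{thm}

\pf For $y\le\sqrt{1+2/n}$ and $0\le s<1$ we have $w<2$. By (\ref{tpm}), $1-\kappa t_\pm>0$ and $t_+\ge t_-$. So $|\psi'(t_+)|\le|\psi'(t_-)|$ for regular $s$.

Let $y=\sqrt{1+2/n}$. Then $w=\sqrt{2D}>2s$, so every $s\in[0,1)$ is regular. Also $\eta=\sqrt{2/D}>1$. For $s>0$ it follows that $M_\pm>0$ and $aM_--bM_+=2s(\eta-1)>0$. Hence $N(s)<0$, and case (i) is impossible. By the equality case of Lemma \ref{basic}(iii), the minimizer is an affine image of $Y$. Finally, $T_y(Y)=\psi(2\E[Y])=(\frac{n-1}{n+1})^n$.

Let $y\le y_n$. Now case (ii) is impossible, and the right side of (\ref{double}) is $T_y(Y_0)$. It is enough to show that $N(s)>0$ for every regular $s>0$. We have $M_+>M_-$. If $M_-\le0$, then
$$
N(s)>\left(b^2|\psi'(t_+)|-a^2|\psi'(t_-)|\right)M_-\ge0.
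$$
If $M_->0$, put
$$
\alpha=\frac{n-1}{n+1-w},\qquad\beta=\frac1{n+1-n/\eta}.
$$
Then $0<\alpha<1$ and $0<\beta s<1$. Since $|\psi'(t)|=(1-t/n)^{n-1}$, we get, as in (\ref{ser1}),
\begin{equation}\label{ser2}
\frac12\ln\frac{b^2|\psi'(t_+)|M_+}{a^2|\psi'(t_-)|M_-}
=\sum_{j\ \rm odd}\frac{s^j}j\left[(n-1)\alpha^j+\beta^j-(n+1)\right].
\end{equation}
Let $w_0,\alpha_0,\beta_0$ be the values of $w,\alpha,\beta$ at $s=0$. As $s$ increases, $w$ increases and $\eta$ decreases. So $\alpha>\alpha_0$ and $\beta>\beta_0>0$. Since $1/\beta_0=(n+1)(1-1/w_0)$, we have $w_0>1$. Using $w_0=y\sqrt{2(n+1)/(n+2)}$, we compute
\begin{equation}\label{first}
(n-1)\alpha_0+\beta_0-(n+1)=\frac{nP_n(y)}{(n+1-w_0)(w_0-1)}.
\end{equation}
This is non-negative for $y\le y_n$. By Jensen's inequality, for every $j\ge1$,
$$
\frac{(n-1)\alpha^j+\beta^j}n\ge\left(\frac{(n-1)\alpha+\beta}n\right)^j>\frac{n+1}n.
$$
So every bracket in (\ref{ser2}) is positive, and $N(s)>0$.

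Finally, let $y_n<y\le1$. Then $w_0^2-5w_0+4\le P_n(y)<0$, so $w_0>1$. Thus small $s$ are regular and have $M_->0$, and (\ref{ser2}) applies to them. The right side of (\ref{first}) is now negative, so $N(s)<0$ for small $s>0$. Hence $Y_0$ is not a minimizer. \epf

\begin{rem}\rm
Let a convex body in $\mathbb R^n$, $n\ge2$, have centroid $0$ and identity covariance matrix, and let $v$ be a unit vector. By (\ref{cone}), at least the fraction $(\frac{n-1}{n+1})^n$ of its volume lies outside the slab $\{|\langle x,v\rangle|<\sqrt{1+2/n}\}$. Equality holds for the regular simplex when $v$ is normal to a facet. This is a counterpart for slabs of Gr\"unbaum's bound $(\frac n{n+1})^n$ for half-spaces through the centroid \cite{G}.
\end{rem}

\end{document}
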